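# APPROXIMATE IGNORABILITY AND MISSING AT RANDOM: A SHARP THRESHOLD

Claude

*Autonomous unpublished manuscript*

Lu and Copas showed that, under a complete response model, a likelihood ignorable missing data mechanism must be missing at random (MAR). We determine how far this can be strengthened to a power-law bound for mechanisms that are only approximately ignorable. The response model is a uniformly bounded and uniformly complete family of densities on $[0,1]^k$, $k\ge2$, and the chance of an incomplete record is at most $\lambda$ at every value of the response. Put $m=\binom{k}{\lfloor k/2\rfloor}$. If $\lambda\le(\lfloor k/2\rfloor+1)/m$, the largest $L^1$ distance from MAR among mechanisms that are ignorable to within $\varepsilon$ has exact order $\varepsilon^{1/\lceil\lambda m\rceil}$. For every larger $\lambda$ it is at least $\exp\{-C\sqrt{\log(1/\varepsilon)}\}$, so no power of $\varepsilon$ bounds it. The same threshold governs the worst-case Kullback–Leibler bias of the MAR fit to a saturated contingency table with arbitrarily many categories, when $\lambda<1$ and the cell probabilities are within constant factors of uniform.

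## 1. Introduction.

The usual justification for leaving the *missing data mechanism* (MDM) out of a likelihood is that the data are *missing at random* (MAR) [Rubin (1976)]. Lu and Copas (2004) proved a converse. They call an MDM *likelihood ignorable* (LIG) if its contribution to the observed likelihood does not involve the parameter of interest, and show that LIG implies MAR when the response model is complete. Jaeger (2005) and Seaman, Galati, Jackson and Carlin (2013) examine other versions of these conditions.

Neither condition is likely to hold exactly, so one would like to know whether a nearly ignorable MDM is near a MAR one. The completeness argument gives only part of the answer. Made quantitative, it shows that the probability of each pattern is close to a function of the values observed under that pattern. These functions need not add up to one, and dividing by their sum brings the missing values back in. We show that the cost of restoring the sum can be far larger than the original error.

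This normalization is a familiar feature of nonmonotone missingness [Robins and Gill (1997)]. Let $W$ be the sum of the pattern probabilities, each conditioned on its own observed values. Morikawa, Kano and Sugasawa (2026), developing earlier work of Kano, show that $W=1$ holds exactly when some MAR law has the same complete-data and observed-data distributions. Zou, Hu, Kremling and Näf (2026) bound the asymptotic error of a nonparametric likelihood estimate in terms of the variance of $W$. We know of no earlier determination of the threshold or the exponents found here.

Section 2 defines the two distances to be compared and a uniform version of completeness. Section 3 gives the main theorem, for bounded, uniformly complete models on the unit cube. As the bound $\lambda$ on the chance of an incomplete record increases, the best exponent relating the distances takes the values $1,1/2,\ldots,1/(\lfloor k/2\rfloor+1)$ in turn. No positive exponent is possible once $\lambda$ exceeds

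$$\lambda_k=\frac{\lfloor k/2\rfloor+1}{\binom{k}{\lfloor k/2\rfloor}}.$$

For ten variables this is $1/42$.

The examples above the threshold descend from the constructions of Behrend (1946) and Ruzsa and Szemerédi (1978). The closest precedent is Gowers and Janzer (2021), who make cliques rare by prescribing inner products of high-dimensional vectors, and we use that idea. To reach $\lambda_k$, we must make *every* collection of $\lfloor k/2\rfloor+2$ patterns of size $\lceil k/2\rceil$ rarely available together. The additional tool is a theorem of Lovász, Saks and Schrijver (1989) on graph connectivity.

Section 4 carries the result over to the bias of the MAR fit in contingency tables, and Section 5 comments on its scope.

## 2. Approximate ignorability and uniform completeness.

Let $K=\{1,\ldots,k\}$ with $k\ge2$, and let $Y$ have density $f(y;\theta)$, $\theta\in\Theta$, with respect to Lebesgue measure $\mu$ on $[0,1]^k$. Write $\|\cdot\|$ for the norm of $L^1(\mu)$. Sets and functions are measurable, and relations between them are understood up to null sets.

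A *pattern* is the set $S\subseteq K$ of observed components. An *$S$-function* is a function of $y_S=(y_i:i\in S)$ alone, and an *$S$-set* is a set whose indicator is an $S$-function. An MDM is a family $g=(g_S:S\subseteq K)$ of nonnegative functions with sum one, where $g_S(y)$ is the probability of pattern $S$ given $Y=y$. Any parameter of the MDM is distinct from $\theta$ and is held fixed. The MDM is MAR if each $g_S$ is an $S$-function. For $0<\lambda\le1$, put

$$\mathcal G_\lambda=\{g:\ g_K\ge1-\lambda\}.$$

When $\lambda<1$ this is the usual positivity condition on complete cases.

The observed data have density $f_S(y_S;\theta)\,\mathbb E_\theta(g_S\mid Y_S=y_S)$, where $f_S$ is the marginal density. LIG requires the second factor to be free of $\theta$. We measure its failure by the $L^1$ error made in this density when the factor is replaced by one that is free of $\theta$.

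DEFINITION 2.1. The *ignorability defect* and the *distance from MAR* of $g$ are

$$\ell(g)=\inf_w\sup_\theta\sum_S\mathbb E_\theta\big|\mathbb E_\theta(g_S\mid Y_S)-w_S\big|,\qquad
\Delta(g)=\inf_h\sup_\theta\sum_S\mathbb E_\theta|g_S-h_S|.$$

Here each $w_S$ ranges over $S$-functions with values in $[0,1]$, and $h$ ranges over all MAR mechanisms.

DEFINITION 2.2. The response model is *uniformly complete*, with constants $0<b\le1\le B$, if $f(y;\theta)\le B$ for all $\theta$ and

$$\sup_\theta|\mathbb E_\theta\,t(Y)|\ge b\|t\|\qquad\text{for all }t\in L^1(\mu).$$

For instance, the family of all densities with values in $[1/2,3/2]$ is uniformly complete with $b=1/9$. To see this, integrate $t$ against the densities $1$ and $1+(s-\int s\,d\mu)/4$, where $s=\operatorname{sign}t$. Any $L^1$-dense subfamily has the same property, including a one-parameter curve through a countable dense subset. Example 3.2 shows that ordinary completeness is not enough for our purpose.

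Let $\bar g_S$ be the integral of $g_S$ over the coordinates outside $S$. Two quantities that do not involve the model are

$$\ell_0(g)=\sum_S\|g_S-\bar g_S\|,\qquad \Delta_0(g)=\inf_{h\ \mathrm{MAR}}\sum_S\|g_S-h_S\|.$$

Integrating out these coordinates is a contraction that fixes $S$-functions. Therefore

$$\|g_S-\bar g_S\|\le2\|g_S-w_S\|\qquad\text{for every }S\text{-function }w_S,\tag{2.1}$$

and in particular $\ell_0\le2\Delta_0$.

LEMMA 2.1. *For a uniformly complete model,*

$$2^{-k-1}b\,\ell_0\le\ell\le B\ell_0,\qquad b\Delta_0\le\Delta\le B\Delta_0.$$

*All but the first inequality also hold for any model whose densities are at most $B$ and which contains a density that is at least $b$.*

PROOF. The term for $S$ in the definition of $\ell$ lies between $|\mathbb E_\theta(g_S-w_S)|$ and $\mathbb E_\theta|g_S-w_S|$. The choice $w_S=\bar g_S$ gives $\ell\le B\ell_0$. For any $w$, uniform completeness and (2.1) show that the supremum of that term over $\theta$ is at least $b\|g_S-\bar g_S\|/2$. Averaging over the $2^k$ patterns gives the first inequality. Finally, under either hypothesis, $b\|t\|\le\sup_\theta\mathbb E_\theta t\le B\|t\|$ for $t=\sum_S|g_S-h_S|$. □

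## 3. The threshold and the exact exponents.

We study

$$\omega(\varepsilon)=\sup\{\Delta(g):\ g\in\mathcal G_\lambda,\ \ell(g)\le\varepsilon\}.$$

Throughout, put

$$d=\lceil k/2\rceil,\qquad m=\binom kd,\qquad J=k-d+1,\qquad j=\lceil\lambda m\rceil.$$

Thus $\lambda_k=J/m$, and $\lambda\le\lambda_k$ if and only if $j\le J$. The letters $c$ and $C$ denote positive constants that depend at most on $k,\lambda,b,B$ and may change from line to line.

The upper bound starts with patterns that are *intervals*, meaning sets of consecutive integers. The empty set counts as an interval.

LEMMA 3.1. *Let $\mathcal I$ be a family of intervals in $K$ in which at most $j$ members are pairwise incomparable under inclusion. For $S\in\mathcal I$, let $w_S$ be an $S$-function with values in $[0,1]$. Suppose that $\|(\sum_{\mathcal I}w_S-\lambda)_+\|\le\varepsilon$, where $\varepsilon>0$. Then there are $S$-functions $0\le w'_S\le w_S$ with*

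$$\sum_{\mathcal I}w'_S\le\lambda,\qquad\sum_{\mathcal I}\|w_S-w'_S\|\le C\varepsilon^{1/j}.$$

This is proved in the Appendix. Averaging over all orderings of the variables extends it to arbitrary patterns.

LEMMA 3.2. *Suppose that $j\le J$. For $S\ne K$, let $w_S$ be an $S$-function with values in $[0,1]$, and suppose that $\|(\sum_{S\ne K}w_S-\lambda)_+\|\le\varepsilon$, where $\varepsilon>0$. Then there is a MAR mechanism $h$ with*

$$h_K\ge1-\lambda m/j,\qquad\sum_{S\ne K}\|w_S-h_S\|\le C\varepsilon^{1/j}.$$

PROOF. For an ordering $\pi$ of $K$, let $\mathcal I_\pi$ consist of the empty set and the proper subsets of $K$ that are intervals under $\pi$ and begin in one of the first $j$ positions. This family is a union of at most $j$ chains. Lemma 3.1 therefore supplies functions $w^\pi_S$, $S\in\mathcal I_\pi$.

A pattern of size $t$, $1\le t<k$, belongs to $\mathcal I_\pi$ for a proportion

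$$\min(j,\,k-t+1)\Big/\binom kt$$

of the orderings. We claim that this is at least $j/m$. Clearly $j/\binom kt\ge j/m$. When $t$ increases by one, $(k-t+1)/\binom kt$ is multiplied by $(t+1)/(k-t+1)$. Its minimum is thus attained at $t=d$ and equals $J/m\ge j/m$, which proves the claim. The empty pattern belongs to every $\mathcal I_\pi$.

For $S\ne K$, let $h_S$ be the average of $w_S^\pi$ over those $\pi$ with $S\in\mathcal I_\pi$. It is a nonnegative $S$-function within $C\varepsilon^{1/j}$ of $w_S$, and

$$\sum_{S\ne K}h_S\le\frac mj\cdot\frac1{k!}\sum_\pi\sum_{S\in\mathcal I_\pi}w_S^\pi\le\frac{\lambda m}{j}\le1.$$

Set $h_K=1-\sum_{S\ne K}h_S$. □

The lower bounds use the family $\mathcal L$ of the $m$ patterns of size $d$. We need sets that seldom overlap heavily, although their common intersection is expensive to cover. By a *grid* we mean a division of the cube into $n^k$ equal cells, for some $n$.

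DEFINITION 3.1. An *$(s,\eta,\delta)$-system* is a family of $S$-sets $E_S$, $S\in\mathcal L$, all unions of cells of one grid, with two properties.

(i) The set $A$ of points lying in more than $s$ of the $E_S$ has $\mu(A)\le\eta$.

(ii) Whenever $S$-sets $D_S$, $S\in\mathcal L$, cover $\bigcap_{\mathcal L}E_S$, we have $\sum_{\mathcal L}\mu(D_S)\ge\delta$.

LEMMA 3.3. (a) *For integers $1\le s<m$ and $n\ge2$, there is an $(s,\,2^mn^{-s-1},\,1/n)$-system.*

(b) *If $k\ge3$, then for every sufficiently large integer $N$ there is a $(J,\,e^{-N^2/4},\,e^{-CN})$-system.*

Both constructions are in the Appendix. In part (b), each variable encodes Gaussian vectors, and $E_S$ prescribes the sample second moments of those observed under $S$. Any $J+1$ of these prescriptions force an approximate linear dependence, which is extremely unlikely. No single pattern sees that dependence.

THEOREM 3.1. *Let the response model be uniformly complete and let $0<\lambda\le1$. The following hold for all sufficiently small $\varepsilon>0$.*

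(a) *If $\lambda\le\lambda_k$, then*

$$c\,\varepsilon^{1/\lceil\lambda m\rceil}\le\omega(\varepsilon)\le C\varepsilon^{1/\lceil\lambda m\rceil}.$$

(b) *If $\lambda>\lambda_k$, then*

$$\omega(\varepsilon)\ge\exp\{-C\sqrt{\log(1/\varepsilon)}\}.$$

*Thus $\omega(\varepsilon)=O(\varepsilon^\alpha)$ for some $\alpha>0$ if and only if $\lambda\le\lambda_k$. Both lower bounds also hold for every model, complete or not, whose densities are at most $B$ and which contains a density that is at least $b$.*

PROOF. By Lemma 2.1 we may work with $\ell_0$ and $\Delta_0$. The lower bounds do not use the first inequality of that lemma.

*Upper bound.* For $g\in\mathcal G_\lambda$ we have $\|(\sum_{S\ne K}\bar g_S-\lambda)_+\|\le\ell_0(g)$. Suppose that $\ell_0(g)\le\varepsilon\le1$, and apply Lemma 3.2 with $w_S=\bar g_S$. Since

$$|g_K-h_K|\le\sum_{S\ne K}|g_S-h_S|,\tag{3.1}$$

we obtain $\Delta_0(g)\le2(\varepsilon+C\varepsilon^{1/j})$, as required.

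*Lower bound for $j=1$.* For $0<p\le1$ take

$$g_{\{1\}}=\lambda\,\mathbf 1\{y_1<p,\ y_2<1/2\},\qquad g_K=1-g_{\{1\}}.\tag{3.2}$$

Then $\ell_0(g)=\lambda p/2$ and $\Delta_0(g)\ge\lambda p/4$. Choose $p$ proportional to $\varepsilon$.

*Lower bounds for $j\ge2$.* Put $\kappa=\lambda/(j-1)$, so that $1/m<\kappa\le1$. Given a $(j-1,\eta,\delta)$-system, define

$$g_S=\kappa\,\mathbf 1_{E_S\setminus A}\quad(S\in\mathcal L),\qquad g_K=1-\sum_{\mathcal L}g_S,\tag{3.3}$$

and give the other patterns probability zero. At any point at most $j-1$ terms of the sum are nonzero, so $g\in\mathcal G_\lambda$. Also $\|g_S-\kappa\mathbf 1_{E_S}\|\le\eta$, and (2.1) gives

$$\ell_0(g)\le2m\eta.\tag{3.4}$$

Let $h$ be any MAR mechanism. At each point some $S\in\mathcal L$ has $h_S\le1/m$. Hence the $S$-sets

$$D_S=E_S\cap\{h_S\le1/m\}\tag{3.5}$$

cover $\bigcap E_S$, and their measures total at least $\delta$. On $D_S\setminus A$ we have $g_S-h_S\ge\kappa-1/m$. Consequently

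$$\Delta_0(g)\ge(\kappa-1/m)(\delta-m\eta).\tag{3.6}$$

If $2\le j\le J$, use Lemma 3.3(a) with $s=j-1$ and $n=\lceil C\varepsilon^{-1/j}\rceil$, for a large $C$. Then (3.4) gives $\ell(g)\le\varepsilon$, and (3.6) gives $\Delta(g)\ge c\varepsilon^{1/j}$.

If $j>J$, the system of Lemma 3.3(b) is also a $(j-1,e^{-N^2/4},e^{-CN})$-system. Take $N=\lceil3\sqrt{\log(1/\varepsilon)}\,\rceil$. Then $\eta\le\varepsilon^{9/4}$, and part (b) follows from (3.4) and (3.6). □

EXAMPLE 3.1. For $k=2$ the order of $\omega$ is $\varepsilon$ when $\lambda\le1/2$, and $\sqrt\varepsilon$ otherwise. For $k=3$ it is $\varepsilon$ when $\lambda\le1/3$ and $\sqrt\varepsilon$ when $1/3<\lambda\le2/3$, and there is no power bound beyond that. Further values are as follows.

| $k$ | 3 | 4 | 5 | 6 | 8 | 10 |
|---|---|---|---|---|---|---|
| threshold $\lambda_k$ | 2/3 | 1/2 | 3/10 | 1/5 | 1/14 | 1/42 |
| exponent at $\lambda_k$ | 1/2 | 1/3 | 1/3 | 1/4 | 1/5 | 1/6 |

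With ten variables, every power bound fails even among mechanisms that give a complete record with probability at least $0.975$ at every $y$.

EXAMPLE 3.2. The upper bound needs more than completeness. The family $f(y;\theta)\propto\exp(\theta^Ty)$, $\theta\in[-1,1]^k$, is complete and bounded, and contains the uniform density. Let

$$g_{\{1\}}=\lambda(1+\sin2\pi ny_2)/2,\qquad g_K=1-g_{\{1\}}.$$

Integration by parts gives $\mathbb E_\theta(g_{\{1\}}\mid Y_1)=\lambda/2+O(1/n)$ uniformly in $\theta$, so $\ell(g)\to0$ as $n\to\infty$. But $\ell_0(g)=\lambda/\pi$ for every $n$, so $\Delta(g)$ stays away from zero.

## 4. Extension to the bias of the MAR fit.

We now show that the threshold also appears in estimation. Identify a $k$-way table having $n$ categories per variable with a grid, and take all functions in the statement of the problem to be constant on its cells. Fix $0<b\le1\le B$ and $0<\lambda<1$. Let the true density $f_0$ satisfy $b\le f_0\le B$, and write $\mathbb E_0$ for expectation under it. For $g\in\mathcal G_\lambda$ put

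$$w_S=\mathbb E_0(g_S\mid Y_S),\qquad\ell(g;f_0)=\sum_S\mathbb E_0|g_S-w_S|.$$

The quantity $\ell(g;f_0)$ measures the departure from MAR pattern by pattern. It is twice the expected total variation distance between the law of the missing values given the observed values and the pattern, and their law given the observed values alone. When $f_0=1$ it equals $\ell_0(g)$.

DEFINITION 4.1. The *MAR fit* $f^*$ is the density on the table that maximizes $\sum_S\mathbb E_0(w_S\log f_S)$, the expected log likelihood ignoring the MDM. Its *bias* is $\mathrm{KL}=\mathbb E_0\log(f_0/f^*)$. Let $\beta(\varepsilon)$ be the supremum of the bias over all $n$, $f_0$ and $g$ as above with $\ell(g;f_0)\le\varepsilon$.

Since $w_K=g_K\ge1-\lambda$, the criterion is strictly concave and tends to $-\infty$ at the boundary of the simplex. Thus $f^*$ is unique and positive.

THEOREM 4.1. *In this setting the following hold for all sufficiently small $\varepsilon>0$.*

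(a) *If $\lambda<\lambda_k$ and $\lambda m$ is not an integer, then $c\,\varepsilon^{1/\lceil\lambda m\rceil}\le\beta(\varepsilon)\le C\varepsilon^{1/\lceil\lambda m\rceil}$.*

(b) *If $\lambda_k<\lambda<1$, then $\beta(\varepsilon)\ge\exp\{-C\sqrt{\log(1/\varepsilon)}\}$.*

PROOF. Write $\rho=f^*/f_0$ and $\rho_S=\mathbb E_0(\rho\mid Y_S)$. The Lagrange condition says that $\sum_Sw_S/\rho_S$ is constant. Multiplying by $\rho$ and taking expectations identifies the constant, giving

$$\sum_Sw_S/\rho_S=1.\tag{4.1}$$

In particular $\rho\ge w_K\ge1-\lambda$, and so every $\rho_S\ge1-\lambda$. Let $\varphi(x)=x-1-\log x\ge0$. Then $\mathrm{KL}=\mathbb E_0\varphi(\rho)$, and Jensen's inequality gives

$$\mathbb E_0\varphi(\rho_S)\le\mathrm{KL}.\tag{4.2}$$

*Upper bound.* In case (a), $\sigma=1-\lambda m/j$ is positive. We have $\|(\sum_{S\ne K}w_S-\lambda)_+\|\le\varepsilon/b$. Lemma 3.2 and (3.1) yield a MAR mechanism $h$ on the cube with

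$$h_K\ge\sigma,\qquad\sum_S\mathbb E_0|w_S-h_S|\le C\varepsilon^{1/j}.$$

Because $h$ is MAR, $\sum_S\mathbb E_0\{h_S(\rho_S-1)\}=\mathbb E_0(\rho-1)=0$. Hence

$$\sum_S\mathbb E_0(h_S\log\rho_S)=-\sum_S\mathbb E_0\{h_S\varphi(\rho_S)\}\le-\sigma\,\mathrm{KL}.$$

For $x\ge1-\lambda$ we have $|\log x|\le C+2^{-k-1}\sigma\varphi(x)$. Using $|w_S-h_S|\le1$ and (4.2), we find

$$\sum_S\mathbb E_0\{(w_S-h_S)\log\rho_S\}\le C\varepsilon^{1/j}+\tfrac12\sigma\,\mathrm{KL}.$$

The left sides of the last two displays add up to $\sum_S\mathbb E_0(w_S\log\rho_S)$. This is nonnegative, since the criterion is at least as large at $f^*$ as at $f_0$. Therefore $\mathrm{KL}\le C\varepsilon^{1/j}$.

*Lower bounds.* Take $f_0=1$. If $j=1$, use (3.2) with $p=1/n$ and $n$ even. The density $\rho=g_K/(1-w_{\{1\}})$ has $\rho_{\{1\}}=1$ and satisfies (4.1), so by concavity it is the maximizer. It equals $1/(1-\lambda/2)$ on a set of measure $p/2$. Hence $\mathrm{KL}\ge cp$, while $\ell_0(g)=\lambda p/2$.

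If $j\ge2$, use (3.3). By (4.1), $h_S=w_S/\rho_S$ defines a MAR mechanism, so its sets $D_S$ in (3.5) have total measure at least $\delta$. Fix $\gamma$ with $1<\gamma<\kappa m$. Since $\|w_S-\kappa\mathbf 1_{E_S}\|\le\eta$, the part of $E_S$ on which $w_S<\gamma/m$ has measure at most $C\eta$. On the rest of $D_S$ we have $\rho_S\ge\gamma$. Summing (4.2) over $\mathcal L$ gives

$$m\,\mathrm{KL}\ge\varphi(\gamma)(\delta-C\eta).$$

Now choose the systems as in the proof of Theorem 3.1. □

## 5. Remarks.

REMARK 5.1. The sum in the Introduction is $W=\sum_Sw_S$. Since $|W-1|\le\sum_S|w_S-g_S|\le2^k$, its variance is at most $2^k\ell(g;f_0)$. By Theorem 4.1(b), when $\lambda_k<\lambda<1$ no power of this variance bounds the bias of the saturated fit uniformly in the size of the table. The same holds for bias measured in total variation, because the proof finds a margin with $\rho_S\ge\gamma$ on a set of measure at least $(\delta-C\eta)/m$. A power bound must therefore restrict the fitted densities or the mechanism, or let its constant grow with the table.

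REMARK 5.2. The lower bounds concern continuous variables, or tables with a growing number of categories. On a fixed table, MAR is a finite system of linear constraints, and the error bound of Hoffman (1952) gives $\Delta_0\le C_n\ell_0$ with a constant depending on $n$. The unit cube is only a convenience. Transforming each coordinate gives Theorem 3.1 for densities relative to any product of continuous distributions on the line.

REMARK 5.3. The mechanism $h$ in Definition 2.1 is unrestricted. If we require $h\in\mathcal G_{\lambda'}$ for a fixed $\lambda'\in[\lambda,1]$, Theorem 3.1 holds with $\lambda/\lambda'$ in place of $\lambda$ in its conditions and exponents, and with constants depending also on $\lambda'$. In the proof, take $j=\lceil\lambda m/\lambda'\rceil$ and replace $1/m$ by $\lambda'/m$ in (3.5) and (3.6). In particular, for $k\ge3$ there is never a power bound if $h$ must satisfy the same positivity condition as $g$.

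REMARK 5.4. We have not determined the order of $\omega$ above the threshold. For $k=3$, consider a tripartite graph with $n$ vertices in each class and $\eta n^3$ triangles, which cannot all be destroyed with fewer than $\delta n^2$ edge deletions. Its edge sets form a $(2,\eta,\delta)$-system on the grid. To check (ii), represent each vertex by a random point of its interval, and delete the edges that fall in the sets $D_S$. By (3.4) and (3.6), any upper bound on $\omega$ for some $\lambda>2/3$ is then a bound in the triangle removal lemma of Ruzsa and Szemerédi (1978), whose correct order is a long-standing problem.

## APPENDIX

PROOF OF LEMMA 3.1. If $\varepsilon\ge1$, take $w'_S=0$. Otherwise put $p=\varepsilon^{1/j}<1$ and use induction on $|\mathcal I|$, the empty family being trivial.

Apply the inductive hypothesis to $\mathcal I\setminus\{T\}$ for each $T\in\mathcal I$ in turn. Each application only lowers the functions, so it preserves both the hypothesis and the bounds already achieved. At a total cost of $Cp$ we may thus assume that $\sum_{S\ne T}w_S\le\lambda$ for every $T$. It follows that

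$$F:=\Big(\sum_{\mathcal I}w_S-\lambda\Big)_+\le w_T\qquad\text{for every }T\in\mathcal I.\tag{A.1}$$

List the maximal members of $\mathcal I$ from left to right as $T_1,\ldots,T_q$, where $q\le j$. Assign each member of $\mathcal I$ to a maximal member containing it. This writes $\sum w_S=a_1+\cdots+a_q$, where $a_i$ is a nonnegative $T_i$-function. The coordinates in $T_i\setminus T_{i+1}$ occur in none of $T_{i+1},\ldots,T_q$. We eliminate them in order, as is done for acyclic database schemes [Beeri, Fagin, Maier and Yannakakis (1983)].

Set $Q_0=0$. For $i<q$, fix the coordinates in $T_i\cap T_{i+1}$ and let those in $T_i\setminus T_{i+1}$ be uniformly distributed. Define $Q_i$ as the least $t\ge0$ for which $a_i+Q_{i-1}>t$ has conditional probability at most $p$. Then $Q_i$ is a $(T_i\cap T_{i+1})$-function, and $a_i+Q_{i-1}\ge Q_i$ has conditional probability at least $p$. By induction, both $Q_i$ and $a_i+Q_{i-1}$ are at most the number of members assigned to $T_1,\ldots,T_i$.

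Define the $T_i$-functions

$$u_i=(a_i+Q_{i-1}-Q_i)_+\quad(i<q),\qquad u_q=(a_q+Q_{q-1}-\lambda)_+.$$

For $i<q$ we have $\|u_i\|\le|\mathcal I|p$. To bound $u_q$, let

$$F_i=(Q_{i-1}+a_i+\cdots+a_q-\lambda)_+,$$

so that $F_1=F$ and $F_q=u_q$. The function $F_{i+1}$ does not involve the coordinates in $T_i\setminus T_{i+1}$. With all other coordinates fixed, $F_i\ge F_{i+1}$ with probability at least $p$. Hence $\|F_i\|\ge p\|F_{i+1}\|$, and

$$\|u_q\|\le\varepsilon p^{1-q}\le p.$$

By telescoping, $\sum u_i\ge F$. It follows that $\sum_i\min(u_i,w_{T_i})\ge F$: either every minimum equals $u_i$, or one of them equals $w_{T_i}$ and (A.1) applies. Subtract $\min(u_i,w_{T_i})$ from $w_{T_i}$ for each $i$. This brings the sum down to at most $\lambda$, at a further cost of $Cp$. □

PROOF OF LEMMA 3.3(a). Assign a different base-$n$ digit position to each $S\in\mathcal L$. Let $E_S$ be the event that the digits of $y_i$, $i\in S$, in that position add up to a multiple of $n$. These events are independent, each with probability $1/n$, which gives (i).

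Every $T\in\mathcal L$ other than $S$ contains a coordinate outside $S$. So the events $E_T$, $T\ne S$, remain independent with probability $1/n$ given $y_S$. An $S$-set $D_S$ therefore covers at most $n^{1-m}\mu(D_S)$ of the intersection, whose measure is $n^{-m}$. This gives (ii). □

For part (b) we need the following result of Lovász, Saks and Schrijver (1989). Recall that a graph is $d$-connected if it has more than $d$ vertices and stays connected whenever fewer than $d$ vertices are deleted.

THEOREM A.1. *If a graph on $r$ vertices is $d$-connected, its vertices can be assigned vectors in $\mathbb R^{r-d}$ so that distinct nonadjacent vertices have orthogonal vectors and any $r-d$ of the vectors are linearly independent.*

Alfakih (2017) uses this theorem to produce positive semidefinite stress matrices, and we use it in the same way. The first step of the next proof is a minimality argument of the kind introduced by Mader (1972).

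LEMMA A.1. *Let $\mathcal I\subseteq\mathcal L$ have $J+1=k-d+2$ members. There is a nonzero positive semidefinite $k\times k$ matrix $\Omega$ such that*

(a) *$\Omega_{il}=0$ unless some member of $\mathcal I$ contains both $i$ and $l$;*

(b) *every nonzero vector in the range of $\Omega$ has at least $d+1$ nonzero coordinates.*

PROOF. Choose a minimal set $U\subseteq K$ that has $|U|\ge d$ and contains more than $|U|-d+1$ members of $\mathcal I$. One exists because $K$ qualifies, and necessarily $|U|\ge d+1$. Join two points of $U$ when they lie together in a member of $\mathcal I$ contained in $U$.

We claim that this graph is $d$-connected. If not, it has a separating set with at most $d-1$ vertices. Since $|U|\ge d+1$, we can enlarge that set to size exactly $d-1$ while leaving a vertex on each side. Then $U=U_1\cup U_2$, where $|U_1\cap U_2|=d-1$, both $U_1$ and $U_2$ are proper subsets of size at least $d$, and no edge joins $U_1\setminus U_2$ to $U_2\setminus U_1$. Each member of $\mathcal I$ inside $U$ is a clique, so it lies inside $U_1$ or $U_2$. By minimality their number is at most

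$$(|U_1|-d+1)+(|U_2|-d+1)=|U|-d+1,$$

a contradiction.

Take vectors $v_i\in\mathbb R^{|U|-d}$, $i\in U$, from Theorem A.1. Put $v_i=0$ outside $U$, and let $\Omega_{il}=v_i^Tv_l$. Property (a) follows from orthogonality, and on the diagonal from the absence of isolated vertices. A nonzero vector in the range has the form $(v_i^Tx)_{i\in K}$ with $x\ne0$. By linear independence it vanishes at no more than $|U|-d-1$ points of $U$, which proves (b). □

PROOF OF LEMMA 3.3(b). We first treat one collection $\mathcal I\subseteq\mathcal L$ of size $J+1$, and then combine all such collections.

*Step 1: a nearly singular Gaussian law with controlled margins.* Take $\Omega$ from Lemma A.1, scaled to have largest eigenvalue $1$. Let $\Pi$ be the orthogonal projection onto its kernel. We have $x^T\Pi x=0$ only for $x$ in the range of $\Omega$. By Lemma A.1(b), the principal submatrix $\Pi_{SS}$ is therefore positive definite for every $S\in\mathcal L$, whether or not $S\in\mathcal I$.

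Let $X$ be an $N\times k$ matrix, whose $i$th column plays the part of the $i$th variable. Under the law $P$ its entries are independent standard normal. Under the law $\nu$ its rows are independent $N(0,\Sigma)$, where

$$\Sigma=\Pi+\tau(I-\Pi),\qquad\tau=e^{-N}.$$

For $S\in\mathcal L$ we have $\Pi_{SS}\preceq\Sigma_{SS}\preceq I$. The likelihood ratio of $\nu$ to $P$ for the columns in $S$ thus satisfies

$$(\det\Sigma_{SS})^{-N/2}\exp\Big\{-\frac12\sum_{\text{rows }x}x_S^T(\Sigma_{SS}^{-1}-I)x_S\Big\}\le(\det\Pi_{SS})^{-N/2}\le e^{CN}.\tag{A.2}$$

*Step 2: the sets.* Put $G=X^TX/N$. Under $\nu$, the mean of $\operatorname{tr}G$ is at most $k$, and the mean of $\operatorname{tr}(\Omega G)$ is $\tau\operatorname{tr}\Omega\le k\tau$. Both variables are nonnegative. By Markov's inequality, with $\nu$-probability at least $1/2$,

$$\operatorname{tr}G\le4k,\qquad\operatorname{tr}(\Omega G)\le4k\tau.\tag{A.3}$$

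On this event all entries of $G$ lie in $[-4k,4k]$. Divide that range of matrices into at most $(9k/\tau)^{k^2}$ boxes of side at most $\tau$. Choose the box that carries the largest share of the event (A.3), and in it a matrix $G^0$ satisfying (A.3). For $S\in\mathcal L$ define

$$E_S^{\mathcal I}=\{|G_{il}-G^0_{il}|\le\tau\text{ for all }i,l\in S\}.$$

This event depends only on the columns in $S$, and

$$\nu\Big(\bigcap_{S\in\mathcal L}E_S^{\mathcal I}\Big)\ge\frac12\Big(\frac{\tau}{9k}\Big)^{k^2}\ge e^{-CN}.\tag{A.4}$$

*Step 3: the events indexed by $\mathcal I$ rarely occur together under $P$.* Suppose that $E_S^{\mathcal I}$ occurs for every $S\in\mathcal I$. By Lemma A.1(a) and the bound $|\Omega_{il}|\le1$,

$$\operatorname{tr}(\Omega G)\le4k\tau+k^2\tau\le5k^2\tau.$$

Let $z$ be a unit eigenvector of $\Omega$ with eigenvalue $1$. Then $\Omega\succeq zz^T$, so $|Xz|^2\le5k^2\tau N$. Under $P$, $|Xz|^2$ has the $\chi^2_N$ distribution. The Chernoff bound $\Pr(\chi^2_N\le tN)\le(et)^{N/2}$ gives, for large $N$,

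$$P\Big(\bigcap_{S\in\mathcal I}E_S^{\mathcal I}\Big)\le(5ek^2)^{N/2}e^{-N^2/2}\le e^{-N^2/3}.\tag{A.5}$$

*Step 4: all collections at once.* There are $L=\binom m{J+1}$ choices of $\mathcal I$, a number depending only on $k$. Use a separate matrix for each, and now let $P$ and $\nu$ denote the products of the corresponding laws. The $i$th variable is the list of all the $i$th columns. Put $E_S=\bigcap_{\mathcal I}E_S^{\mathcal I}$.

Choose a Borel map from $[0,1]$ to $\mathbb R^{NL}$ that carries the uniform law to the standard normal law, and apply it in each coordinate. Pulling back the sets and the density $d\nu/dP$ gives $S$-sets $E_S$ in the cube and a probability measure $\nu\ll\mu$. By (A.2), (A.4) and (A.5), with a new constant $C$,

$$\nu(D)\le e^{CN}\mu(D)\quad\text{for every }S\text{-set }D,\ S\in\mathcal L,$$

$$\nu\Big(\bigcap_{\mathcal L}E_S\Big)\ge e^{-CN},\qquad\mu(A)\le Le^{-N^2/3},$$

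where $A$ is the set of points lying in more than $J$ of the $E_S$.

Finally, approximate each $E_S$ in $\mu$-measure by an $S$-set that is a union of cells of a common dyadic grid. Since $\nu\ll\mu$, for large $N$ and a fine enough grid the new sets satisfy $\nu(\bigcap E_S)\ge e^{-CN}/2$ and $\mu(A)\le e^{-N^2/4}$. The second bound is (i). If $S$-sets $D_S$ cover the intersection, then

$$\tfrac12e^{-CN}\le\sum_{\mathcal L}\nu(D_S)\le e^{CN}\sum_{\mathcal L}\mu(D_S),$$

which is (ii) after enlarging $C$. □
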